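# How Often Must Platoon Instructions Be Revised at a Highway Bottleneck with Capacity Drop?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the speed instructions used to coordinate connected and autonomous vehicles (CAVs) in the bottleneck model of Gao, Xiong, Johansson and Jin, which has bounded i.i.d. demand and outflow noise. Their algorithm instructs each postponed vehicle twice. We determine the exact throughput of *one-shot* policies, which instruct each CAV once and keep CAVs in order. Suppose that peak non-CAV demand exceeds its mean by more than the margin between the breakdown-free flow and the breakdown capacity $R$, as it does at their calibrated site. Then this throughput is $R$, the same as without coordination. Moreover, even a fully informed one-shot policy shortens the mean queue by at most a constant, although that queue diverges as demand approaches $R$. If the margin is also positive, we find the optimal revision frequency near $R$ up to constant factors. Demand $R+\delta$ needs revisions in a fraction $\Theta(\delta)$ of the steps, and at demand $R$ a small revision frequency $\nu$ allows an optimal mean queue of $\Theta(1/\nu)$.

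## I. Introduction

### A. Motivation and background

A congested bottleneck discharges fewer vehicles than an uncongested one, so holding CAV platoons upstream can raise throughput. Gao et al. [1] designed a probe-and-release algorithm for this purpose and gave a stability guarantee that extends beyond the breakdown capacity. In their implementation [1, Sec. IV-A], a postponed CAV receives a holding speed at entry and a second speed when it is released. CAVs are served in order of arrival.

It would be attractive to drop the second instruction. Each vehicle would learn its arrival time at entry and travel at one speed, and the controller would need to communicate only at the entrance. The controller could still use feedback in choosing each first instruction. This paper determines how far the scheme can be simplified in this direction.

### B. Related work

Jin et al. [2] showed that regulating platoon arrivals, using the arrival times of earlier platoons, attains the nominal throughput of a tandem fluid model. Their background flow is constant and their bottleneck keeps its discharge rate when a queue forms. Čičić et al. [3] treated capacity drop and estimated the throughput of a controller that uses platoons as moving bottlenecks. Gao et al. [1] analyzed the uncoordinated system and their own algorithm. We know of no earlier converse for all one-shot policies at a bottleneck with capacity drop, nor of a lower bound on revision frequency.

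Queuing theory has analogous trade-offs for other resources, including future information [4], [5] and messages and memory [6]. The leading term of our queue bound is Kingman's [7]. What is new is that it bounds a whole class of adaptive controllers from below, although the server can run faster than $R$.

Two ideas in the proof have precedents. A burst that starts a permanent jam appears in [1, Prop. 1] and in instability proofs for random access [8]. Our Lyapunov correction follows the perturbed Lyapunov method [9]. First passage over moving boundaries is also well studied, e.g., in [10], but we need an estimate that is uniform over all boundaries and prove it directly.

### C. Our contributions

Let $S$ be the breakdown-free flow, and let $S_1$ be $S$ minus the excess of peak over mean non-CAV demand; see (1).

First, we prove that the throughput of one-shot policies is exactly $\max\{R,S_1\}$ (Theorem 1).

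Second, for $S_1<R$, we show that no coordination is optimal among one-shot policies up to an additive constant in the mean queue (Theorem 2).

Third, for $S_1<R<S$ and demand near $R$, we determine the trade-off between demand, queue length and revision frequency up to constant factors (Theorem 3).

The lower bounds allow the controller to know all parameters, so they also cover learning controllers. The matching policies use known parameters.

Section II gives the model, Section III the main results and lower bounds, and Section IV a policy with rare revisions. Section V concludes.

## II. Model Formulation and Policy Classes

### A. Demand and capacity models

We use the model of [1]. The non-CAV demand $A(t)\in[0,A_{\max}]$, the CAV demand $B(t)\in[0,B_{\max}]$ and the centered noise $\varepsilon(t)\in[-\varepsilon_{\max},\varepsilon_{\max}]$ are independent i.i.d. sequences. We assume that $A$ is not constant, and that $A_{\max}$ and $-\varepsilon_{\max}$ belong to the supports of $A$ and $\varepsilon$. With bars denoting means, put
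$$\lambda=\bar A+\bar B,\qquad \sigma^2=\sigma_A^2+\sigma_B^2+\sigma_\varepsilon^2 .$$

With $x$ vehicles at the bottleneck, the outflow is
$$
F(x,\varepsilon)=\begin{cases}
x, & x\le x^{\rm cl},\\
x^{\rm cl}+(x-x^{\rm cl})\Big(\alpha+\dfrac{\varepsilon}{x^{\rm c}-x^{\rm cl}}\Big), & x^{\rm cl}<x\le x^{\rm c},\\
R+\varepsilon, & x>x^{\rm c}.
\end{cases}
$$
Here $0<\alpha<1$, $R<Q:=F(x^{\rm c},0)$ and $\varepsilon_{\max}\le(1-\alpha)(x^{\rm c}-x^{\rm cl})$. We also keep condition (ii) of [1, Thm. 1]:
$$\delta_1:=\min\{x^{\rm cl},R-\varepsilon_{\max}\}-A_{\max}>0.$$
Define $\Lambda=A_{\max}+B_{\max}+Q+\varepsilon_{\max}$ and
$$
S=\max\{x^{\rm cl},\,Q-\varepsilon_{\max}\},\qquad S_1=S-(A_{\max}-\bar A). \tag{1}
$$
Checking the three branches shows that $x-F(x,\varepsilon)$ is nonnegative and nondecreasing in $x$, and that
$$
0\le F(x,\varepsilon)\le \min\{Q+\varepsilon_{\max},\ S+\varepsilon+\varepsilon_{\max}\}. \tag{2}
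$$

### B. Fluid queuing model with instructions

At step $t$ the controller sees $A(t),B(t)$ and releases $b(t)$ CAVs. The others stay in a virtual queue $q$. Released CAVs and non-CAVs pass through $s$ delay cells $x_s,\dots,x_1$ before joining the bottleneck queue $x_0$. As in [1], $x_0(0)$ is arbitrary and the other components start at zero.

Shifting time by $X_t=x_0(t+s)$ and $\varepsilon_t=\varepsilon(t+s)$ gives
$$
X_{t+1}=X_t+A(t)+b(t)-F(X_t,\varepsilon_t),\qquad q(t+1)=q(t)+B(t)-b(t). \tag{3}
$$
Let $N_t=X_t+q(t)$. The total vehicle count $\|x(t)\|_1$ lies between $N_t$ and $N_t+s\Lambda$, and $|N_{t+1}-N_t|\le\Lambda$.

A speed instruction fixes a vehicle's arrival time, or equivalently its release step, which we call its *slot*. A policy gives each CAV a slot at entry, and $b(t)$ is the amount of traffic with slot $t$. Platoons may be split.

Fix an overtaking allowance $\kappa\in[0,\infty)$; the discipline of [1] has $\kappa=0$. Step $t$ is a **revision**, written $\chi_t=1$, if the controller does either of the following:

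1. It changes the slot of a CAV that entered before step $t$.
2. It gives a newcomer a slot earlier than those of more than $\kappa$ CAVs that entered before step $t$.

Otherwise $\chi_t=0$. One revision may change any number of slots. A policy is **one-shot** if $\chi_t\equiv0$. The mean queue and the revision frequency are
$$
J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm E\|x(t)\|_1,\qquad
\nu=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm E\chi_t .
$$
A policy is *stabilizing* if $J$ is bounded uniformly over initial states. Our lower bounds hold for each initial state separately.

Let $\mathcal F_t$ be generated by the controller's random seed, the demands before step $t$, and $\varepsilon(j)$ for $j<t+s$. Write $\mathrm E_t$ for expectation given $\mathcal F_t$. In the lower bounds, decisions at step $t$ may depend on $\mathcal F_t$, $A(t)$ and $B(t)$. This grants a preview of the noise that cancels the travel delay.

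Constants $c,C,K>0$ depend only on the bottleneck parameters, the laws of $A$ and $\varepsilon$, and $B_{\max},s,\kappa$. They do not otherwise depend on the law of $B$, nor on the policy or the initial state.

### C. Baseline policies

*Cleaning* means holding all CAVs for $\lceil(x_0+\dots+x_s)/\delta_1\rceil$ steps, computed from the current state. The following elementary facts are proved in the Appendix.

**Proposition 1 (Baselines).** *Cleaning brings $X$ into $[0,x^{\rm cl}]$. From there, inflows $A(t)+b(t)\le S$ keep $X\le x^{\rm c}$. Moreover:*

*(a) If $\lambda<R$, no coordination ($b=B$) gives $J\le\frac{\sigma^2}{2(R-\lambda)}+K$.*

*(b) If $\lambda<S_1$, a one-shot policy is stabilizing.*

*(c) If $\lambda<S$, an order-preserving policy with at most two instructions per CAV gives $J\le\frac{\sigma_A^2+\sigma_B^2}{2(S-\lambda)}+K$.*

*(d) If $\mathrm E(A+B-A_{\max})_+<S-A_{\max}$, a policy with one instruction per CAV and unrestricted overtaking is stabilizing.*

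When $A+B\ge A_{\max}$ almost surely, the condition in (d) is $\lambda<S$. This is why overtaking must count as a revision.

## III. Stability Analysis

The main results are as follows.

**Theorem 1 (Throughput).** *If $\lambda<\max\{R,S_1\}$, some one-shot policy is stabilizing. If $\lambda>\max\{R,S_1\}$, or if $\lambda=R>S_1$, every policy with $\nu=0$ has $J=\infty$.*

**Theorem 2 (Queue length).** *Suppose $S_1<R$. For all $\lambda<R$, every policy with $\nu=0$ satisfies*
$$J\ge\frac{\sigma^2}{2(R-\lambda)}-K .$$

**Theorem 3 (Revision frequency).** *Suppose $S_1<R$.*

*(i) Every policy with $J<\infty$ satisfies*
$$\nu\ge c(\lambda-R)\qquad\text{and}\qquad(1+J)\big(\nu+(R-\lambda)_+\big)\ge c .$$

*(ii) Suppose also $R<S$. If $0<v\le\min\{1,(S-R)/2\}$ and $\lambda\le R+v$, some policy has*
$$\nu\le Kv\qquad\text{and}\qquad J\le\frac{K}{v+(R-\lambda)_+}.$$

Theorem 2 matches Proposition 1(a) up to an additive constant. When $S_1<R<S$, the best one-shot mean queue therefore diverges as $\lambda\uparrow R$, while two instructions keep it bounded.

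The reason is that a large backlog fixes the releases far ahead. A fixed schedule that averages a total flow above $R$ eventually meets a burst that jams the bottleneck. Theorem 2 needs a very accurate form of this statement, since even a gain of order $1/N$ per step at backlog $N$ would change the leading term.

Until the last paragraph of this section, assume $\eta:=R-S_1>0$. Call step $t$ *free* if $X_t\le x^{\rm c}$ and *congested* otherwise. Put
$$
u_t=\mathbb 1\{X_t\le x^{\rm c}\},\qquad g_t=F(X_t,0)-R,\qquad M_t=\sum_{j<t}\big(A(j)-\bar A-\varepsilon_j\big).
$$
Then $|g_t|\le Qu_t$, and $M$ is a centered random walk with bounded, nondegenerate increments.

### A. A random walk near a moving boundary

**Lemma 1.** *Let $\omega_0,\dots,\omega_H$ be arbitrary reals, $V_t=\omega_t+M_t$, and $\tau=\min\{t:V_t\le0\}$, with $\min\emptyset=\infty$. The following bounds are uniform in $H$ and $\omega$, and also hold with $-M$ in place of $M$.*

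*(a) Split time into consecutive blocks of length $T\ge1$. For $r\ge\sqrt T$, the expected number of blocks containing a time $t\le\tau$ with $V_t\le r$ is at most $Cr^2/T$.*

*(b) For $\ell\ge1$, $\Pr\{\ell\le\tau\le H,\ M_\tau-M_{\tau-\ell}\le-\eta\ell/2\}\le C\ell^2e^{-c\ell}$.*

*Proof.* (a) Denote the expectation by $n(r)$. Put $L=\lceil r^2\rceil\ge T$ and $\mu=3L/T$. For a block $I$ with first element $i\ge L$, let $P_I=M_{i-L}+\min_{t\in I}\omega_t$. Summing over these blocks, define
$$a(y)=\sum_I\Pr\{\tau>i-L,\ P_I\le y\}.$$
At most $\mu$ blocks have $i<L$, and at most $\mu$ satisfy $i-L<\tau\le\max I$.

Let $Y=r+\max_{j\le2L}|M_j|$. The increments after $i-L$ are independent of the event in $a(y)$, so
$$
\begin{aligned}
n(r)&\le\mu+\mathrm E\,a(Y),\\
a(y)\Pr\Big\{\max_{L\le j\le2L}M_j\le-y\Big\}&\le\mu,\\
a(y)\Pr\{Y\le y\}&\le n(2y)+\mu .
\end{aligned}
$$
In the first line, a counted block has $P_I$ at most $r$ plus the largest subsequent fluctuation. In the second, the fluctuation forces $\tau\le\max I$. In the third, $V\le2y$ at the minimizer of $\omega$ in $I$, so either $I$ is counted in $n(2y)$ or $\tau\le\max I$.

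Doob's inequality gives $\mathrm EY^4\le Cr^4$. Choose a constant $\beta\ge1$ with $\Pr\{Y\le\beta r\}\ge\frac12$ and $8\,\mathrm E[Y^2;Y>\beta r]\le r^2/2$. By Donsker's theorem, the probability in the second line at $y=\beta r$ is at least $c$ once $r$ exceeds a constant $r_0$.

Let $n^*$ be the supremum of $n(r)T/r^2$ over $r\ge\max\{r_0,\sqrt T\}$. It is finite because $H$ is finite. For such $r$,
$$
n(r)\le\mu+a(\beta r)+\mathrm E\big[2\mu+8n^*Y^2/T;\ Y>\beta r\big]\le\Big(C+\frac{n^*}2\Big)\frac{r^2}T .
$$
Hence $n^*\le2C$. Smaller $r$ are covered by $n(r)\le n(r_0)$.

(b) Let $\xi\ge1$ bound the increments of $M$. For $t\ge\ell$, the event $\tau=t$ implies
$$E_t=\{\tau>t-\ell,\ \omega_t+M_{t-\ell}\le\xi\ell\}.$$
On $E_t$ we have $V_t\le2\xi\ell$. Part (a) with $T=1$ gives $\sum_t\Pr(E_t)\le n(2\xi\ell)+\ell\le C\ell^2$. Since $E_t$ is independent of $M_t-M_{t-\ell}$, Hoeffding's inequality finishes the proof. ∎

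### B. The gain of a fixed schedule

In this subsection $X$ follows the first equation of (3), with arbitrary deterministic $X_0\ge0$ and $b(t)\ge0$. We call this an *open-loop system*. All bounds are uniform over these data, so they can be reapplied at stopping times. Define
$$
Z_t=X_0+\sum_{j<t}\big(A(j)+b(j)-R-\varepsilon_j\big)=W_t+M_t,\qquad G_t=Z_t-X_t,
$$
where $W$ is deterministic. The *gain* $G_t$ is the cumulative outflow in excess of that of a congested bottleneck. It satisfies
$$
G_t\le Z_t,\qquad u_t=\mathbb 1\{Z_t\le G_t+x^{\rm c}\},\qquad |G_{t+1}-G_t|\le\Lambda u_t, \tag{4}
$$
and $\mathrm E_t[G_{t+1}-G_t]=g_t$.

**Lemma 2.** *For $T\ge2$, $\ \mathrm E\max_{t\le T}G_t\le C\log^2T$.*

*Proof.* Fix $H\le T$. Call $t\le H$ a *ladder time* if $Z_j\ge Z_t$ for all $j\in[t,H]$. In particular, $H$ is one. After a congested ladder time, the system stays congested up to $H$. So the free ladder times are the first $\Pi$ ladder times, for some $\Pi\ge0$.

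*Step 1: the gain is controlled by $\Pi$.* Let $t'$ be the first ladder time after $t$, so that $Z_{t'}=\min_{t<j\le H}Z_j$. If $[t+1,t')$ contains no free step, then $G_{t'}=G_{t+1}$. Otherwise its first free step $j$ gives
$$G_{t'}\le Z_{t'}\le Z_j\le G_{t+1}+x^{\rm c}.$$
Applying this with $t=-1$ and with each free ladder time $t<H$ yields
$$G_H\le x^{\rm c}+(\Lambda+x^{\rm c})\Pi. \tag{5}$$

*Step 2: many ladder times are followed by ordinary noise.* Call $t$ *regular* if $t+\ell\le H$ and $M_{t+\ell}-M_t\le\eta\ell/2$. The constant $\ell>4x^{\rm c}/\eta$ is chosen below.

Ladder times correspond to weak record lows of the reversed path $k\mapsto Z_{H-k}-Z_H$. This path is a deterministic sequence plus a copy of $-M$, and its record times are stopping times for it.

Let $\zeta$ be such a record time, and let $\zeta'$ be the first record at or after $\zeta+\ell$. Given the reversed path up to $\zeta+\ell$, the variable $\zeta'-\zeta-\ell$ is a crossing time as in Lemma 1. Apply Lemma 1(b) when $\zeta'\ge\zeta+2\ell$, and Hoeffding's inequality at the $\ell$ earlier positions. Given the path up to $\zeta$, the probability that $\zeta'$ exists and is irregular is then at most $C\ell^2e^{-c\ell}$. Fix $\ell$ to make this at most $\frac12$.

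At most $\ell$ records lie in $(\zeta,\zeta']$. Iterate $m=\lceil4\log_2T\rceil$ times and take a union bound over the starting record. Outside an event $\mathcal B$ of probability at most $2T^{-3}$, any $m\ell+1$ consecutive ladder times include a regular one.

*Step 3: each regular ladder time risks a permanent jam.* For $t\le H-\ell$, define
$$
\begin{aligned}
\mathcal L_t&=\{t\text{ is a ladder time}\},\\
\mathcal H_t&=\{Z_j-Z_{t+\ell}\ge W_t-W_{t+\ell}-\eta\ell/2\ \text{ for } t+\ell\le j\le H\},\\
\mathcal X_t&=\{A(j)\ge A_{\max}-\eta/8,\ \varepsilon_j\le-\varepsilon_{\max}+\eta/8\ \text{ for } t\le j<t+\ell\}.
\end{aligned}
$$
A regular ladder time satisfies $\mathcal L_t\cap\mathcal H_t$, and $p=\Pr(\mathcal X_t)$ is a positive constant. All three events are increasing in the independent variables $A(j),-\varepsilon_j$ with $j\ge t$. Harris's inequality [11], which says that such events are positively correlated, gives
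$$\Pr(\mathcal L_t\cap\mathcal H_t\cap\mathcal X_t)\ge p\Pr(\mathcal L_t\cap\mathcal H_t). \tag{6}$$

On $\mathcal X_t$, inequality (2) gives $X_{j+1}-X_j\ge W_{j+1}-W_j+3\eta/4$ for $t\le j<t+\ell$. On $\mathcal H_t\cap\mathcal X_t$ we therefore have
$$X_{t+\ell}+Z_j-Z_{t+\ell}\ge\eta\ell/4>x^{\rm c}\qquad(t+\ell\le j\le H).$$
By induction, every step in $[t+\ell,H]$ is then congested.

For $i\ge1$, let $E_{t,i}$ be the event that $t$ is free and that $Z_0,\dots,Z_t$ has at least $i$ ladder times for the horizon $t$. It is independent of the events in (6). Its intersection with $\mathcal L_t$ says that $t$ is a free ladder time of rank at least $i$, which implies $\Pi\ge i$. By the previous paragraph, $E_{t,i}\cap\mathcal L_t\cap\mathcal H_t\cap\mathcal X_t$ holds for at most $\ell$ values of $t$. Multiplying (6) by $\Pr(E_{t,i})$ and summing over $t$ gives
$$\mathrm E\,\#\{\text{free regular ladder times of rank}\ge i\}\le(\ell/p)\Pr\{\Pi\ge i\}.$$

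Put $m'=\lceil2\ell/p\rceil(m\ell+1)$. On $\{\Pi\ge i+m'\}\setminus\mathcal B$, the count on the left is at least $2\ell/p$. Hence
$$\Pr\{\Pi\ge i+m'\}\le\tfrac12\Pr\{\Pi\ge i\}+2T^{-3}.$$
Iterating gives $\Pr\{\Pi>mm'\}\le5T^{-3}$, where $mm'\le C\log^2T$. The lemma follows from (5), a union bound over $H\le T$, and $G_H\le\Lambda T$. ∎

The next lemma removes the logarithms. It also shows that, beyond a bounded initial gain, free steps *lose* flow on average.

**Lemma 3.** *Let $\tau_0$ be the first free step and $D_t=\max_{j\le t}(-G_j)$. There are constants $\theta,K_0>0$ such that every bounded stopping time $\rho$ satisfies*
$$\mathrm E\sum_{t<\rho}(g_t+\theta u_t)+\theta\,\mathrm ED_\rho\le K_0\Pr\{\tau_0<\rho\}.$$

*Proof.* Take an integer $k\ge\Lambda+x^{\rm c}+2$. Divide time into stages, each ending when $G$ first differs by at least $k$ from its value at the start of the stage.

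Consider a stage starting at time $0$. Before it ends, (4) gives $Z_t+k>0$, and $Z_t+k\le3k$ at free steps. Apply Lemma 1(a) to $Z+k$, letting $H\to\infty$. With $T=1$, the expected number of free steps in the stage is at most $Ck^2$. With $T=k^2$, the expected number of blocks containing such a step is at most $C$.

Apply Lemma 2 at the first free step of each of these blocks. The largest increase of $G$ over the next $k^2$ steps has conditional mean at most $C\log^2k$. If the stage ends upward, these increases sum to at least $k$. By Markov's inequality, this has probability at most $C\log^2k/k$. Fix $k$ to make it at most $1/12$. The same estimates hold for each later stage, conditionally on the past.

Let $I$ be the number of stages that start before $\rho$, and let $I^+$ count those among them that eventually end upward. Then $\mathrm EI^+\le\mathrm EI/12$. Within a stage, $G$ stays within $2k$ of its starting value, so
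$$G_\rho\le-kI+3kI^++3k,\qquad D_\rho\le2kI .$$
Since $\mathrm EG_\rho=\mathrm E\sum_{t<\rho}g_t$, the left side of the claim is at most
$$3k+\big(-3k/4+\theta(Ck^2+2k)\big)\mathrm EI .$$
This is at most $K_0:=3k$ for small $\theta$. Nothing accumulates before $\tau_0$, so restarting there supplies the factor $\Pr\{\tau_0<\rho\}$. ∎

**Lemma 4.** *Let $H\ge1$ and $L=\lceil\sqrt H\rceil$. Every stopping time $\rho\le H$ satisfies*
$$\mathrm E\sum_{t<\rho}(g_t+\theta u_t)\le C\Big(\mathrm E\sum_{t<\min\{L,\rho\}}u_t+\Pr\{\rho<H\}+H^{-5}\Big).$$

*Proof.* Let $\underline Z=\min_{L\le t\le H}Z_t$ and $d=2K_0/\theta$. Since $\tau_0=\min\{t:Z_t\le x^{\rm c}\}$ and $D_H\ge-\underline Z$,
$$
\begin{aligned}
\Pr\{\tau_0<\rho\}&\le\mathrm E\sum_{t<\min\{L,\rho\}}u_t+\Pr\{\underline Z\le x^{\rm c}\},\\
\theta\,\mathrm ED_\rho&\ge2K_0\big(\Pr\{\underline Z\le-d\}-\Pr\{\rho<H\}\big).
\end{aligned}
$$
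The variable $\underline Z$ is $M_L$ plus a term independent of $M_L$. By Lemma 3, it therefore suffices to show that, for all real $y$,
$$\Pr\{M_L\le y\}\le2\Pr\{M_L\le y-d-x^{\rm c}\}+CL^{-10}. \tag{7}$$

Let $\varsigma^2=\operatorname{Var}M_1$, and let $\Phi$ be the standard normal distribution function. Cramér's theorem [12, Ch. VIII] states that $\Pr\{M_L\le-z\varsigma\sqrt L\}/\Phi(-z)\to1$ uniformly for $0\le z\le o(L^{1/6})$. Together with the central limit theorem, this gives uniform convergence for $z\le2\log L$.

In that range, shifting $z$ by $O(L^{-1/2})$ changes $\Phi(-z)$ by a factor $1+o(1)$. This proves (7) for large $L$ and $y\ge-\varsigma\sqrt L\log L$. Hoeffding's inequality covers smaller $y$, and enlarging $C$ covers bounded $L$. ∎

### C. From fixed schedules to adaptive policies

We now consider an arbitrary policy. Write $\Delta Y_t=Y_{t+1}-Y_t$ for any process $Y$.

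**Lemma 5.** *Let $n\ge1$ and $w_t=\min\{1+N_t,n\}$. There is an adapted process $\Psi$ with $|\Psi_t|\le Cw_t\sqrt{1+N_t}$ such that, beyond some deterministic time,*
$$
\mathrm E_t\Delta\Psi_t+w_t\Big(g_t+\frac\theta2u_t\Big)\le Cw_t\big((1+N_t)^{-3}+\mathrm E_t\chi_t\big). \tag{8}
$$
*The constant $C$ does not depend on $n$.*

*Proof.* At each step $i$, open a window $[i,i+H_i)$ with $H_i=\lceil\sqrt{1+N_i}\,\rceil$. Put $L_i=\lceil\sqrt{H_i}\,\rceil$.

*Step 1: a large backlog freezes the outflow.* Suppose $N_i$ exceeds a constant large enough that $N_i-\kappa-2\Lambda H_i>x^{\rm c}$. Cut the window immediately after each revision. The cuts are stopping times.

Consider a segment that starts at $t'$. Compare it with the open-loop system started from $X_{t'}$ whose schedule consists of the slots in force just before step $t'$. Within the segment, the two states agree until a CAV that entered at or after $t'$ is released.

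Suppose this first happens at a step $j$ other than the last of the segment. No revision has occurred in $[t',j]$, so all but $\kappa$ of the $q(t')$ older CAVs have been released by step $j$. For the rest of the window, both bottlenecks then hold at least $N_{t'}-\kappa-\Lambda H_i>x^{\rm c}$ vehicles. Thus $(g_t,u_t)$ is the same in both systems throughout the segment.

Apply Lemma 4 to the first segment and Lemma 3 to each later one. There are no more later segments than revisions. For a suitable constant $K_1$, define
$$
c_{i,t}=\frac{w_i}{H_i}\Big(g_t+\theta u_t-K_1u_t\mathbb 1\{t-i<L_i\}-K_1\chi_t\Big)\mathbb 1\{0\le t-i<H_i\}.
$$
We obtain
$$\mathrm E_i\sum_tc_{i,t}\le Cw_iH_i^{-6}\le Cw_i(1+N_i)^{-3}. \tag{9}$$
For bounded $N_i$, (9) holds after enlarging $C$.

*Step 2: summing the windows.* Define $\Psi_t=\mathrm E_t\sum_{i<t\le j}c_{i,j}$. Then
$$\mathrm E_t\Delta\Psi_t=\mathrm E_t\sum_jc_{t,j}-\mathrm E_t\sum_ic_{i,t}. \tag{10}$$

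If window $i$ contains $t$, then $(t-i)^2\le1+N_t+\Lambda(t-i)$, so $t-i\le H_t+\Lambda$. For all $i\le t$ in this range, $|N_i-N_t|\le CH_t$. Hence $H_i=H_t+O(1)$ and $w_i=w_t(1+O(1/H_t))$. In particular $|\Psi_t|\le Cw_tH_t$.

Since $N_t\le x_0(0)+\Lambda t$, we have $t\ge H_t+\Lambda$ beyond a deterministic time. From then on, $H_t+O(1)$ windows contain $t$, and $O(\sqrt{H_t})$ of them have $t-i<L_i$. Using $|g_t|\le Qu_t$,
$$\sum_ic_{i,t}\ge w_t\Big(g_t+\big(\theta-CH_t^{-1/2}\big)u_t-C\chi_t\Big).$$
The term $CH_t^{-1/2}$ exceeds $\theta/2$ only for bounded $N_t$, where it can be absorbed into $C(1+N_t)^{-3}$. Now (9) and (10) give (8). ∎

### D. Lower bounds on traffic states

Suppose $J<\infty$. Put $h=R-\lambda$ and $h_\pm=\max\{\pm h,0\}$. By (3),
$$
\mathrm E_t\Delta N_t=-h-g_t,\qquad \mathrm E_t(\Delta N_t)^2\ge\sigma^2-\sigma_\varepsilon^2u_t\ge\sigma_A^2>0. \tag{11}
$$

Let $\langle Y\rangle$ denote a fixed Banach limit of $\frac1T\sum_{t<T}\mathrm EY_t$. This average is linear and monotone, with $\langle N\rangle\le J$ and $\langle\chi\rangle\le\nu$. The nonnegative sequence $\mathrm EN_t$ has bounded increments and bounded averages, so it is $o(t)$. Consequently $\langle\Delta Y\rangle=0$ whenever $|Y_t|=O(1+N_t)$.

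*1) The backlog is rarely small.* We claim that
$$h_-+\big\langle(1+N)^{-2}\big\rangle\le C(h_++\nu). \tag{12}$$
This is trivial for $h>\eta/4$, so assume $h\le\eta/4$. Take $n=1$ in Lemma 5 and set
$$U_t=N_t-\log(1+N_t)-\Psi_t .$$
For $|z|\le\frac12$ we have $-\log(1+z)\ge-z+z^2/4$. So for large $N_t$, (8) and (11) give
$$
\mathrm E_t\Delta U_t\ge-\frac{hN_t}{1+N_t}+\frac{g_t}{1+N_t}+\frac\theta2u_t+\frac{\sigma_A^2}{4(1+N_t)^2}-\frac C{(1+N_t)^3}-C\,\mathrm E_t\chi_t .
$$
For bounded $N_t$, the increment $\Delta U_t$ is bounded. Hence there is a constant $n_1$ such that, with $e_t=h_++C\,\mathrm E_t\chi_t$,
$$
\mathrm E_t\Delta U_t\ge\tfrac12h_-+c(1+N_t)^{-2}-e_t-C\,\mathbb 1\{N_t<n_1\}. \tag{13}
$$

Let $\bar U$ be a constant upper bound for $U_t$ on $\{N_t<n_1\}$, and put $\tilde U_t=(U_t-\bar U)_+$. Then $\mathrm E_t\Delta\tilde U_t\ge-e_t$. This is immediate if $U_t\le\bar U$, and follows from (13) otherwise.

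At each step, the event
$$A(t)\ge A_{\max}-\eta/8,\qquad B(t)\ge\bar B-\eta/8,\qquad\varepsilon_t\le-\varepsilon_{\max}+\eta/8$$
has probability at least $c$. The bound is uniform in the law of $B$, because the middle condition has probability at least $\min\{1,\eta/(8B_{\max})\}$. On this event, (2) gives $\Delta N_t\ge\eta-h-3\eta/8\ge3\eta/8$.

Since $U_t\ge N_t-C\sqrt{1+N_t}$, a fixed number $m$ of consecutive such steps makes $\tilde U\ge1$. Also $\tilde U_t=0$ on $\{N_t<n_1\}$. Therefore
$$\mathrm E_t[\tilde U_{t+m}-\tilde U_t]\ge c\,\mathbb 1\{N_t<n_1\}-\mathrm E_t\sum_{j<m}e_{t+j}.$$
Averaging gives $\langle\mathbb 1\{N<n_1\}\rangle\le C(h_++\nu)$. Averaging (13) then proves (12).

*2) The quadratic drift.* For $y>0$, apply Lemma 5 with $n=y+1+\Lambda$. Let $\phi(x)=\int_0^x\min\{1+z,n\}\,dz$. This function is convex, and is quadratic on $[0,y+\Lambda]$. By (8) and (11),
$$
\begin{aligned}
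\mathrm E_t\Delta\big(\phi(N_t)-\Psi_t\big)\ge{}&-hw_t+\frac{\sigma^2}2\mathbb 1\{N_t\le y\}+\frac{u_t}2\big(\theta w_t-\sigma_\varepsilon^2\mathbb 1\{N_t\le y\}\big)\\
&-C(1+N_t)^{-2}-Cn\,\mathrm E_t\chi_t .
\end{aligned}
$$
The third term is negative only if $1+N_t<\sigma_\varepsilon^2/\theta$, so it can be absorbed into the fourth. Averaging, with (12) and Markov's inequality, yields
$$
h_+(J+C)+C(1+y)\nu\ge\frac{\sigma^2}2\Big(1-\frac Jy\Big). \tag{14}
$$

*Proof of Theorem 2.* If $J=\infty$ there is nothing to prove. Otherwise set $\nu=0$ in (14) and let $y\to\infty$. ∎

*Proof of Theorem 3(i).* The first inequality follows from (12). For the second, take $y=2J+1$ in (14). ∎

*Proof of Theorem 1.* Sufficiency is Proposition 1(a) and (b). If $S_1<R\le\lambda$, then (14) with $y=2J+1$ excludes a policy with $\nu=0$ and $J<\infty$.

It remains to treat $R\le S_1<\lambda$. Since $S_1<Q$, we can choose $R'\in(S_1,\min\{\lambda,Q\})$. Drive a second bottleneck, with breakdown capacity $R'$, by the same noise and the same decisions. These decisions are admissible in the sense of Section II-B, and the second bottleneck satisfies the standing assumptions with the same $S_1$. Its outflow function is pointwise at least $F$, so monotonicity of $x-F(x,\varepsilon)$ gives $X'_t\le X_t$ by induction. Its mean queue is infinite by the previous case, and hence so is $J$. ∎

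## IV. Implementation and Numerical Illustration

### A. A policy with rare revisions

*Proof of Theorem 3(ii).* If $\lambda\le R-v$, Proposition 1(a) suffices. So assume $|\lambda-R|\le v$, and let $T=\lceil v^{-2}\rceil$.

After an initial cleaning, release CAVs in order, with $b(t)=\min\{q(t)+B(t),r(t)\}$. The rate $r(t)$ repeats a cycle of three phases:

1. For $T$ steps, use $r(t)=R-\bar A$.
2. Clean, with $r(t)=0$. Denote the duration by $T_2$.
3. For $T_3=\lceil\beta/v\rceil$ steps, use $r(t)=S-A(t)$. The constant $\beta$ is chosen below.

Slots for phase 1 are computed as if its constant rate continued forever. They can be assigned at entry or in the last step of the preceding cycle. Thus phase 1 needs no revisions.

By Proposition 1, each cycle starts with $X\le x^{\rm c}$. In congested steps of phase 1 we have $\Delta X_t\le\Delta M_t$. So the maximum $X^*$ of $X$ over the cycle is at most $x^{\rm c}+\Lambda$ plus the range of $M$ in phase 1. Conditionally on the past, Doob's inequality bounds the $L^2$ norms of $X^*$ and $T_2$ by $C/v$, with $C$ independent of $\beta$. Also $T_2\le CT$ surely.

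Let $\Sigma_k$ be the sum of $B(t)-r(t)$ over cycle $k$. Let $\Gamma_k$ be the largest absolute value of such a sum over a subinterval of that cycle. Conditionally on the past,
$$
\mathrm E\Sigma_k\le vT+B_{\max}\mathrm ET_2-(S-\lambda)T_3\le\frac{C-\beta(S-R)/2}{v}.
$$
Fix $\beta$ so that this is at most $-1/v$. Doob's inequality also gives $\mathrm E\Gamma_k^2\le C/v^2$.

The virtual queue obeys $q(t+1)=(q(t)+B(t)-r(t))_+$. Its values $q_k$ at the starts of cycles therefore satisfy $q_{k+1}\le\max\{q_k+\Sigma_k,\Gamma_k\}$. Hence
$$\mathrm Eq_{k+1}^2\le\mathrm Eq_k^2-\frac2v\,\mathrm Eq_k+\frac C{v^2},$$
and the long-run average of $\mathrm Eq_k$ is at most $C/v$.

Each cycle lasts between $T$ and $CT$ steps, during which $N_t\le q_k+\Gamma_k+X^*$. Thus $J\le C/v$. A cycle contains at most $T_2+T_3$ revisions, with mean at most $C/v$, so $\nu\le C/(vT)\le Cv$. ∎

### B. The calibrated site

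The I210/SR134 calibration in [1, Sec. IV-B] uses 10-second steps and has
$$x^{\rm cl}=9,\quad Q=14,\quad \varepsilon_{\max}=2,\quad R=10.5,\quad \bar A=3.6,\quad A_{\max}=5.4 .$$
Hence $S_1=10.2<R<S=12$, and all three theorems apply. Keeping these values and increasing the CAV demand gives the following comparison.

| Policy | Demand threshold (veh/step) | Status |
|---|---|---|
| No coordination | 10.5 | Exact |
| Best policy with $\nu=0$ | 10.5 | Exact, by Theorem 1 |
| Probe-and-release, unknown parameters | 10.77 | Sufficient threshold reported in [1] |
| Two instructions, known parameters | 12 | Sufficient, by Proposition 1(c) |

In this model of the site, the entire throughput gain of coordination depends on revisions. This does not conflict with the travel-time savings simulated in [1], which concern a two-instruction policy at demand 7.2.

## V. Concluding Remarks

When $S_1<R$ and CAVs keep their order, the second instruction in [1] cannot be removed without losing the whole throughput gain and all but a bounded part of the queue reduction. Better estimation cannot compensate, since the lower bounds allow full model knowledge. When also $R<S$, revisions can be made rare, at the order of frequency given by Theorem 3.

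The results concern long-run averages. The constants produced by the proofs are large, so a one-shot policy may still help at moderate demand or over a finite peak period. Theorem 1 does not settle the boundary case $\lambda=S_1\ge R$. The model also excludes the use of CAVs to hold back non-CAVs, as in [3]. Sharp constants in Theorem 3, and a matching policy for unknown parameters, remain open.

## Appendix: Proof of Proposition 1

If $X>x^{\rm cl}$, then $F\ge\min\{x^{\rm cl},R-\varepsilon_{\max}\}$. With $b=0$, the queue $X$ therefore falls by at least $\delta_1$ per step until it enters $[0,x^{\rm cl}]$, where it stays. Since $X_t\le x_0(t)+\dots+x_s(t)$, cleaning succeeds.

Now suppose the inflow is at most $S$. If $S=x^{\rm cl}$, the interval $[0,x^{\rm cl}]$ is invariant. Otherwise, monotonicity gives $X-F\le x^{\rm c}-S$ for $X\le x^{\rm c}$, so $[0,x^{\rm c}]$ is invariant.

We use the following form of Kingman's argument [7]. Suppose $0\le y_{t+1}\le(y_t+\zeta_t)_+$, where the $\zeta_t$ are bounded, identically distributed, independent of the past, and have mean $-\mu<0$. Squaring and summing gives
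$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathrm Ey_t\le\frac{\operatorname{Var}\zeta_0}{2\mu}+\frac\mu2. \tag{15}
$$

(a) Apply (15) to $y_t=(X_t-x^{\rm c}-\Lambda)_+$, with $\zeta_t=A(t)+B(t)-R-\varepsilon_t$.

The remaining policies clean once and then keep the inflow at most $S$. It is therefore enough to apply (15) to $q$.

(b) Fill slots in order of arrival, with at most $S-A_{\max}$ CAVs per slot. Each slot is known at entry, and $\zeta_t=B(t)+A_{\max}-S$ has mean $\lambda-S_1$. Reserving room for $A_{\max}$ is also how [1] chooses its holding speeds.

(c) Release $\min\{q(t)+B(t),S-A(t)\}$ CAVs in order, so that $\zeta_t=A(t)+B(t)-S$. At entry, give a postponed CAV the slot it would obtain if future releases ran at rate $S-A_{\max}$. If its turn comes earlier, a second instruction releases it.

(d) Release $\min\{B(t),A_{\max}-A(t)\}$ newcomers at once, and book the rest as in (b). Then $\zeta_t=(A(t)+B(t)-A_{\max})_+-(S-A_{\max})$. ∎
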